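# An isoperimetric inequality for geometric quantile regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contours of geometric quantiles can look nothing like the level sets of the underlying density. We ask whether their volumes are nevertheless related: among all densities whose level sets have prescribed volumes, which one has the smallest geometric quantile regions? In the plane, and in dimensions 4 and 8, we prove that it is the isotropic decreasing density, at every level and uniquely up to translation. In every other dimension, this density is optimal up to a factor smaller than 18. No moment, smoothness or support condition is needed. The sharp result rests on an exact representation: the geometric quantile of a uniformly distributed index has the distribution of the intersection point of random hyperplanes drawn through independent observations.

**AMS Subject Classifications:** 62H05, 60E15, 60D05, 62G32.

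**Keywords:** Geometric quantile, scale curve, rearrangement inequality, random hyperplane.

## 1 Introduction

Let $X$ be a random vector with density $f$ on $\mathbb R^d$, $d\ge2$. For $u$ in the open unit ball $B^d$, the geometric quantile of Chaudhuri (1996) is
$$q(u)=\arg\min_{x\in\mathbb R^d}\big\{\mathbb E(\|X-x\|-\|X\|)-\langle u,x\rangle\big\}.$$
The function $q$ determines the distribution of $X$ (Koltchinskii, 1997). Writing $|A|$ for the volume of a set $A$, we consider the quantile regions and their volumes,
$$R_f(\alpha)=\{q(u):\|u\|\le\alpha\},\qquad V_f(\alpha)=|R_f(\alpha)|,\qquad 0<\alpha<1.$$
The function $V_f$ is the spatial scale curve, proposed by Serfling (2002) as a measure of dispersion.

Girard and Stupfler (2017) showed that these regions follow the density poorly as $\alpha\to1$. They grow without bound even if $X$ is bounded. When $X$ has a finite covariance matrix, they are longest in the direction of least variance. In Section 3.1 of the preprint version of that paper, the authors also compare the areas enclosed by iso-quantile and iso-density curves of a Gaussian pair, and find different rates of growth.

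That comparison suggests an extremal problem. Suppose that we only know the volumes $|\{f>t\}|$, $t>0$. How small can $V_f(\alpha)$ be? The natural candidate for the minimum is the symmetric decreasing rearrangement $f^*$, whose level sets are concentric balls with the given volumes. Since stretching a density in one direction enlarges its extreme regions in the other directions, the shapes of the level sets give little guidance on whether this candidate is correct.

Earlier work on the size of geometric quantiles is mostly asymptotic. Girard and Stupfler (2015) treat regularly varying distributions, and Paindaveine and Virta (2021) study extreme quantiles under minimal assumptions. The closest lower bound that we know of is Theorem 3.3 of Singha *et al.* (2026). For a fully supported distribution and $\alpha$ close enough to 1, it states that $R_f(\alpha)$ contains the halfspace depth region of level $(1-\alpha^2)/M_\gamma$. The constant $M_\gamma$ depends on the distribution, and tends to 0 with the dimension even in the isotropic case. We are not aware of an earlier rearrangement inequality for geometric quantile regions.

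We prove that, for every density and every level,
$$V_f(\alpha)\ge V_{f^*}(\alpha)\quad\text{if } d\in\{2,4,8\},\qquad\quad V_f(\alpha)\ge\tfrac1{18}V_{f^*}(\alpha)\quad\text{for all } d\ge2,$$
and we determine the cases of equality in the first inequality. Whether it holds in the remaining dimensions is left open.

The starting point is the distribution of $q(U)$, where $U$ is uniform on $B^d$. On the real line, $q(U)$ is a copy of $X$, but inverse transform sampling fails for geometric quantiles in higher dimensions (see Hallin and Konen, 2024, for a related discussion). We identify the distribution of $q(U)$ for every $d$. In dimensions 2, 4 and 8, it is that of a weighted mean of $d$ observations, with random complex, quaternionic or octonionic weights. Classical rearrangement inequalities then apply conditionally on the weights. For the general strategy of combining randomization with these inequalities, we refer to Paouris and Pivovarov (2012), who use it for random convex sets.

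Section 2 contains the statements, Section 3 works out the planar case on examples, and Section 4 gives the proofs.

## 2 Main results

Let $s(x)=x/\|x\|$, with $s(0)=0$. The map
$$F(x)=\mathbb E\,s(x-X)$$
is a homeomorphism from $\mathbb R^d$ onto $B^d$, with inverse $q$ (Konen and Paindaveine, 2022, Theorem 6.2). In particular, $R_f(\alpha)=\{x:\|F(x)\|\le\alpha\}$ is compact and has positive volume.

If $|A|<\infty$, let $A^*$ be the open ball centered at 0 with volume $|A|$. The symmetric decreasing rearrangement of $f$ is the density
$$f^*(x)=\int_0^\infty\mathbf 1_{L_t^*}(x)\,dt,\qquad\text{where } L_t=\{f>t\}.$$
Let $X^*$, $F_*$ and $q_*$ be the objects associated with $f^*$. By isotropy, $F_*(x)=\varphi(\|x\|)s(x)$ for an increasing homeomorphism $\varphi:[0,\infty)\to[0,1)$. With $\omega_d=|B^d|$, we thus have
$$V_{f^*}(\alpha)=\omega_d\,[\varphi^{-1}(\alpha)]^d. \tag{1}$$

Throughout, $U$ is uniform on $B^d$, $\Theta$ is uniform on the unit sphere $S^{d-1}$, and $e$ is the first vector of the canonical basis. The vectors $X_1,\dots,X_d$ are independent copies of $X$. Independently of them, $(\nu_1,\dots,\nu_d)$ is a random basis of $\mathbb R^d$ with density proportional to
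$$|\det(v_1,\dots,v_d)|\exp\Big(-\frac12\sum_{i=1}^d\|v_i\|^2\Big).$$

**Theorem 1.** *Let $d\ge2$, and let $Z$ be the intersection point of the hyperplanes*
$$\{x\in\mathbb R^d:\langle\nu_i,x-X_i\rangle=0\},\qquad i=1,\dots,d.$$
*Then $q(U)$ and $Z$ have the same distribution. In particular, $\mathbb P(Z\in R_f(\alpha))=\alpha^d$.*

Given the basis, $Z$ is a sum of rank-one projections of the observations. Such projections do not respect the volumes of level sets. In three particular dimensions, however, they can be replaced by similarities without changing the distribution of the sum.

For $d=2$, $4$ or $8$, identify $\mathbb R^d$ with the complex numbers, the quaternions or the octonions, with unit $e$. The product is bilinear and satisfies
$$\|ab\|=\|a\|\,\|b\|,\qquad\langle ab,c\rangle=\langle b,\bar a c\rangle, \tag{2}$$
where conjugation $a\mapsto\bar a$ is an orthogonal map fixing $e$ (see Baez, 2002). Associativity will not be used. Define $W_1,\dots,W_d$ by decomposing the unit along the random basis:
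$$e=W_1+\dots+W_d,\qquad W_i\in\mathbb R\nu_i.$$

**Proposition 1.** *If $d\in\{2,4,8\}$, then $q(U)$ has the same distribution as $W_1X_1+\dots+W_dX_d$.*

The distribution of the weights does not depend on $f$. This makes it possible to compare the quantile functions of two densities, and leads to our main result.

**Theorem 2.** *Let $d\in\{2,4,8\}$.*

*(i) For every Borel set $D\subset B^d$, one has $|q(D)|\ge|q_*(D^*)|$. In particular,*
$$V_f(\alpha)\ge V_{f^*}(\alpha)\quad\text{for all }\alpha\in(0,1). \tag{3}$$

*(ii) Equality holds in (3) for some $\alpha\in(0,1)$ if and only if $f=f^*(\cdot-c)$ almost everywhere for some $c\in\mathbb R^d$. It then holds for every $\alpha$.*

Thus a volume-preserving deformation of an isotropic decreasing density strictly increases the volume of every quantile region, unless the resulting density is a translate of the original one. Moreover, once the volumes of the level sets are known, the volume of a single quantile region decides whether $f$ is isotropic and decreasing about some point.

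By Hurwitz's theorem, a product satisfying (2) exists in no other dimension $d\ge2$. A different argument gives (3) up to a constant which does not deteriorate with the dimension.

**Theorem 3.** *Let $d\ge3$ and $k_d=(1-1/d)(1-2/d)^{1/2}$. Then, for all $\alpha\in(0,1)$,*
$$V_f(\alpha)\ge k_d^{\,d}\,V_{f^*}(\alpha).$$

The sequence $k_d^{\,d}$ increases from $8/(81\sqrt3)>1/18$ to $\exp(-2)$. For the radius of the ball having the same volume as the region, the loss is a factor $k_d\ge1-2/d$. On this scale, $f^*$ is asymptotically optimal as $d\to\infty$, uniformly in the density and in the level.

Finally, let $c_d=1$ if $d\in\{2,4,8\}$ and $c_d=k_d^{\,d}$ otherwise.

**Corollary 1.** *Assume that $f\le M$, and let $f_M$ be the uniform density on the centered ball of volume $1/M$. Then $V_f(\alpha)\ge c_dV_{f_M}(\alpha)$ for all $\alpha\in(0,1)$. If $d=2$, then*
$$V_f(\alpha)\ge\frac1{8M(1-\alpha)}\quad\text{for all }\alpha\in[7/8,1), \tag{4}$$
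*and the constant 8 in the denominator cannot be decreased.*

## 3 Examples and illustrations

### 3.1 The representation in the plane

For $d=2$, Proposition 1 states that $q(U)$ is distributed as
$$X_1+W(X_2-X_1),$$
where the complex variable $W=W_2$ is independent of $(X_1,X_2)$. Its density is
$$p(w)=\frac{(\operatorname{Im}w)^2}{2\pi|w|^3|1-w|^3}.$$
Indeed, the arguments modulo $\pi$ of $1-W$ and $W$ are those of $\nu_1$ and $\nu_2$. These angles have density $|\sin(\theta_1-\theta_2)|/(2\pi)$ on $[0,\pi)^2$. The Jacobian of $w\mapsto(\theta_1,\theta_2)$ is $|\sin(\theta_1-\theta_2)|/(|w||1-w|)$, and $|\sin(\theta_1-\theta_2)|=|\operatorname{Im}w|/(|w||1-w|)$.

It follows that $t^2\,\mathbb P(|W|>t)$ is bounded and tends to $1/4$ as $t\to\infty$. If $X$ has a finite covariance matrix $\Sigma$, dominated convergence gives
$$r^2\,\mathbb P(\|q(U)\|>r)\to\frac14\mathbb E\|X_2-X_1\|^2=\frac{\operatorname{tr}\Sigma}2\quad\text{as } r\to\infty.$$
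This explains the universal rate $(1-\alpha)^{-1/2}$ of Girard and Stupfler (2017). The weight $W$ has tail index 2, and its tail dominates that of any square integrable $X$.

### 3.2 Gaussian and uniform distributions

Let $X$ be a Gaussian pair with covariance matrix $\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. Then $X^*$ is Gaussian with covariance matrix $\sigma_1\sigma_2I$. The area computation of Girard and Stupfler yields
$$\frac{V_f(\alpha)}{V_{f^*}(\alpha)}\to\frac{\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}\quad\text{as }\alpha\uparrow1.$$
In this limit, (3) reduces to the inequality between the arithmetic and geometric means. Theorem 2 shows that the ratio exceeds 1 at every level when $\sigma_1\ne\sigma_2$. Since the limit can be arbitrarily large, (3) cannot be reversed up to a constant.

Next, let $X$ be uniform on a planar Borel set of area 4, such as $[-1,1]^2$. By (4), its quantile region of level $0.99$ has area at least 50. The excessive size of the extreme regions, observed by Girard and Stupfler for the square, is therefore unavoidable whatever the shape of the support.

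## 4 Proofs

**Proof of Theorem 1.** Assume first that $f$ is continuous and compactly supported. For $v\ne0$, the variable $\langle v,X\rangle$ has a distribution function $H_v$ and a continuous density $h_v\le C/\|v\|$. Let $G,G_1,\dots,G_d$ be independent standard Gaussian vectors. Since
$$s(x)=\sqrt{\pi/2}\;\mathbb E[\operatorname{sign}(\langle G,x\rangle)\,G],$$
Fubini's theorem gives $F(x)=\sqrt{\pi/2}\;\mathbb E[(2H_G(\langle G,x\rangle)-1)G]$. By dominated convergence, $F$ is continuously differentiable, with Jacobian matrix
$$J(x)=\sqrt{2\pi}\;\mathbb E[h_G(\langle G,x\rangle)\,GG'].$$
For independent copies $Y_1,\dots,Y_d$ of a square integrable vector $Y$, expanding the determinants gives the classical identity $\mathbb E[\det(Y_1,\dots,Y_d)^2]=d!\det\mathbb E[YY']$. Taking $Y=h_G(\langle G,x\rangle)^{1/2}G$, we get
$$\det J(x)=\frac{(2\pi)^{d/2}}{d!}\,\mathbb E\Big[\det(G_1,\dots,G_d)^2\prod_{i=1}^dh_{G_i}(\langle G_i,x\rangle)\Big]. \tag{5}$$
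Because $F$ is a continuously differentiable bijection onto $B^d$, the vector $q(U)$ has density $\det J/\omega_d$.

Given the basis $(\nu_i)$, the variables $\langle\nu_i,Z\rangle=\langle\nu_i,X_i\rangle$ are independent. The conditional density of $Z$ is thus
$$x\mapsto|\det(\nu_1,\dots,\nu_d)|\prod_{i=1}^dh_{\nu_i}(\langle\nu_i,x\rangle).$$
Integrating over the basis shows that the density of $Z$ is proportional to (5). It therefore coincides with the density of $q(U)$.

In the general case, take continuous compactly supported densities $f_n\to f$ in $L^1$, with associated $Z_n$, $F_n$ and $q_n$. Then $Z_n\to Z$ in total variation. For every $u\in B^d$,
$$\|F(q_n(u))-u\|\le\sup_x\|F(x)-F_n(x)\|\le\int|f-f_n|\to0.$$
The continuity of $q$ implies that $q_n(u)\to q(u)$. Hence $q_n(U)\to q(U)$ almost surely, and the equality in distribution passes to the limit. ■

In the next proof, a rotation is moved from the observations to a linear form. This device resembles Bobylev's (1975) Fourier treatment of the Boltzmann equation.

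**Proof of Proposition 1.** Fix a unit vector $\xi$, and write $\xi=\xi_1+\dots+\xi_d$ with $\xi_i\in\mathbb R\nu_i$. The definition of $Z$ gives
$$\langle\xi,Z\rangle=\sum_{i=1}^d\langle\xi_i,X_i\rangle.$$
If $O$ is an orthogonal map, the bases $(O\nu_i)$ and $(\nu_i)$ have the same distribution. If in addition $Oe=\xi$, the components of $\xi$ along $(O\nu_i)$ are the vectors $OW_i$. Consequently, $(\xi_i)_i$ and $(OW_i)_i$ have the same distribution.

By (2), the map $O:a\mapsto\bar a\xi$ is orthogonal, and it sends $e$ to $\xi$. As the basis is independent of the observations, $\langle\xi,Z\rangle$ is distributed as
$$\sum_{i=1}^d\langle\overline{W_i}\,\xi,X_i\rangle=\Big\langle\xi,\sum_{i=1}^dW_iX_i\Big\rangle.$$
This holds for every $\xi$. The Cramér–Wold theorem and Theorem 1 give the result. ■

The proof of Theorem 2 uses two known results, which we state as a lemma. Part (i) is due to Rogers (1957) and Brascamp *et al.* (1974), the case $n=2$ being the Riesz rearrangement inequality. Part (ii) is Theorem 1 of Burchard (1996).

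**Lemma 1.** *For nonnegative integrable functions $g_0,\dots,g_n$ on $\mathbb R^d$, let*
$$I(g_0,\dots,g_n)=\int g_0(x_1+\dots+x_n)\prod_{i=1}^ng_i(x_i)\,dx_1\cdots dx_n.$$

*(i) One has $I(g_0,\dots,g_n)\le I(g_0^*,\dots,g_n^*)$.*

*(ii) Let $n=2$ and $g_i=\mathbf 1_{A_i}$. Assume that the radii $r_0,r_1,r_2$ of the balls $A_i^*$ satisfy the three strict triangle inequalities. If equality holds in (i), then there are a centered ellipsoid $\mathcal E$ of volume $\omega_d$ and points $m_0,m_1,m_2$, with $m_0=m_1+m_2$, such that $A_i=m_i+r_i\mathcal E$ up to null sets.*

**Proof of Theorem 2.** Let $A$ be a Borel set of finite volume, and let $r$ be the radius of $A^*$. Let $X_1^*,\dots,X_d^*$ be independent copies of $X^*$. On the affine space $\mathcal H=\{w\in(\mathbb R^d)^d:\sum_iw_i=e\}$, define
$$\Delta(w)=\mathbb P\Big(\sum_iw_iX_i^*\in A^*\Big)-\mathbb P\Big(\sum_iw_iX_i\in A\Big).$$
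This function is continuous. Indeed, at each point of $\mathcal H$ some coordinate $w_j$ is nonzero, and the density of $w_jX_j+z$ depends continuously in $L^1$ on $(w_j,z)$ when $w_j\ne0$. It then suffices to condition on the other observations and use dominated convergence. The same argument applies to the starred term.

If $w_i\ne0$, the map $x\mapsto w_ix$ is $\|w_i\|$ times an orthogonal map. The rearrangement of the density of $w_iX_i$ is therefore the density of $w_iX_i^*$. By Lemma 1(i) and continuity, $\Delta\ge0$ on $\mathcal H$. Applying Proposition 1 to $f$ and to $f^*$, we obtain
$$\varphi(r)^d-\mathbb P(q(U)\in A)=\mathbb E\,\Delta(W_1,\dots,W_d)\ge0. \tag{6}$$

To prove (i), take $A=q(D)$, which may be assumed to have finite volume. Then (6) reads $|D|\le\omega_d\varphi(r)^d$. Hence $q_*(D^*)\subset A^*$, as required.

To prove (ii), assume that equality holds in (3) at level $\alpha$, and take $A=R_f(\alpha)$. By (1), $\varphi(r)=\alpha$, so that the expectation in (6) vanishes.

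The support of $(W_1,\dots,W_d)$ is the whole of $\mathcal H$. To see this, note that the weights depend continuously on the basis, whose density is positive at every basis. Any basis belonging to $\mathcal H$ is its own vector of weights, and such bases are dense in $\mathcal H$. It follows that $\Delta=0$ everywhere on $\mathcal H$.

Fix $a\notin\{0,e\}$, and put
$$K(A,L,L')=\int_L\int_{L'}\mathbf 1_A\big(ax+(e-a)x'\big)\,dx'\,dx,$$
$$\delta(t,t')=K(A^*,L_t^*,L_{t'}^*)-K(A,L_t,L_{t'}).$$
Lemma 1(i), applied to $A$, $aL_t$ and $(e-a)L_{t'}$, shows that $\delta\ge0$. Moreover,
$$\int_0^\infty\!\!\int_0^\infty\delta(t,t')\,dt\,dt'=\Delta(a,e-a,0,\dots,0)=0.$$
By monotone convergence, $\delta$ is jointly right-continuous on $(0,\infty)^2$. Thus $\delta(t,t)=0$ for every $t>0$ and every $a\notin\{0,e\}$.

Now fix $t>0$ with $|L_t|>0$, and let $\sigma$ be the radius of $L_t^*$. Let $\Omega$ be the set of all $a$ such that $r$, $\|a\|\sigma$ and $\|e-a\|\sigma$ satisfy the strict triangle inequalities. It is open, and it contains every $a$ for which $\|a\|=\|e-a\|$ is large enough. For $a\in\Omega$, Lemma 1(ii) shows that $A$, $aL_t$ and $(e-a)L_t$ are homothetic ellipsoids up to null sets. In particular, $L_t$ is an ellipsoid up to a null set. If its center is $m$, the center $c$ of $A$ satisfies $c=am+(e-a)m=m$.

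Let $Q$ and $Q_t$ be the quadratic forms of determinant 1 which define the shapes of $A$ and $L_t$. The homothety of $A$ and $aL_t$ means that
$$Q(ay)=\|a\|^2Q_t(y)\quad\text{for all } y\in\mathbb R^d,\ a\in\Omega.$$
Taking $y=e$ shows that $Q$ is proportional to $\|\cdot\|^2$ on a nonempty open set. Hence $Q=\|\cdot\|^2$, and then $Q_t=\|\cdot\|^2$. Every $L_t$ therefore agrees with $c+L_t^*$ up to a null set, so that $f=f^*(\cdot-c)$ almost everywhere. The converse follows from the translation equivariance of $q$. ■

Theorem 3 requires three further lemmas. The first constructs a random point which avoids the quantile region and has a uniform direction when seen from a suitable origin. The origin is selected by a fixed point argument, as in Weinberger (1956).

**Lemma 2.** *Write $V_f(\alpha)=\omega_dr^d$ and let $\varepsilon>0$. There are a point $o\in\mathbb R^d$ and a random variable $\rho>0$, possibly dependent on $\Theta$, such that $N=o+\rho\Theta$ satisfies*
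$$\mathbb E\rho^d\le r^d+\varepsilon,\qquad\|F(N)\|\ge\alpha\ \text{ almost surely},\qquad\mathbb E F(N)=0.$$

**Proof of Lemma 2.** Let $\lambda(x)=\min\{1,C\operatorname{dist}(x,R_f(\alpha))\}$. Since $R_f(\alpha)$ is compact, $C$ can be chosen so large that $\int(1-\lambda)\le\omega_d(r^d+\varepsilon/2)$. For $o\in\mathbb R^d$, $\theta\in S^{d-1}$ and $z>0$, set
$$\Lambda_{o,\theta}(t)=\int_0^t\lambda(o+v\theta)\,d(v^d),\qquad\rho(o,\theta,z)=\inf\{t:\Lambda_{o,\theta}(t)\ge z\}\in(0,\infty).$$
Let $T$ be uniform on $(0,\varepsilon)$ and independent of $\Theta$. Put $\rho_o=\rho(o,\Theta,T)$ and $N_o=o+\rho_o\Theta$. Then
$$\rho_o^d=T+\int_0^{\rho_o}\big(1-\lambda(o+v\Theta)\big)\,d(v^d).$$
Integration in polar coordinates gives
$$\mathbb E\rho_o^d\le\frac\varepsilon2+\frac1{\omega_d}\int(1-\lambda)\le r^d+\varepsilon.$$
Given $\Theta$, the distribution function of $\rho_o$ is $\min(1,\Lambda_{o,\Theta}/\varepsilon)$. The corresponding density vanishes wherever $\lambda(o+t\Theta)=0$. Thus $N_o\notin R_f(\alpha)$ almost surely.

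It remains to find a zero of $\Phi(o)=\mathbb EF(N_o)$. Fix $(o,\theta)$. Except for countably many $z$, the equation $\Lambda_{o,\theta}(t)=z$ has a single solution. For such $z$, the function $\rho(\cdot,\theta,z)$ is continuous at $o$, because $\Lambda$ is monotone in $t$ and continuous in $o$. By dominated convergence, $\Phi$ is continuous.

Taking $X$ independent of $(\Theta,T)$, we have $\Phi(o)=\mathbb E\,s(o+\rho_o\Theta-X)$. The moment bound shows that the family $(\rho_o\Theta-X)_o$ is tight. Hence $\Phi(o)-s(o)\to0$ as $\|o\|\to\infty$. In particular, $\langle\Phi(o),o\rangle>0$ on a large sphere, and Brouwer's theorem provides a zero of $\Phi$. ■

For $t\ge0$ and $|\tau|<1$, introduce
$$\beta(t,\tau)=\frac{t-\tau}{(1-2t\tau+t^2)^{1/2}},\qquad b(t)=\mathbb E\,\beta(t,\langle\Theta,e\rangle)=\mathbb E\langle s(te-\Theta),e\rangle.$$
Both functions increase with $t$, since
$$\frac{\partial\beta}{\partial t}(t,\tau)=\frac{1-\tau^2}{(1-2t\tau+t^2)^{3/2}}. \tag{7}$$
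The next lemma deals with the dependence between $\rho$ and $\Theta$.

**Lemma 3.** *Let $N=\rho\Theta$, where $\rho>0$ and $\mathbb E\rho^d\le1$, and let $\gamma(y)=\mathbb E\langle s(y-N),s(y)\rangle$. For every Borel set $L$ of volume $\omega_d\sigma^d\in(0,\infty)$,*
$$\frac1{|L|}\int_L\gamma(y)\,dy\ge\mathbb E\,b(\sigma\|U\|).$$

**Proof of Lemma 3.** Write $m=\mathbb E\,b(\sigma\|U\|)$, so that $m\le b(\sigma)$. For fixed $(\rho,\Theta)$, consider
$$g(y)=\beta\big(\|y\|/\rho,\langle\Theta,s(y)\rangle\big)-\beta\big(\sigma,\langle\Theta,s(y)\rangle\big).$$
Off the line $\mathbb R\Theta$, this function is negative if $\|y\|<\sigma\rho$ and nonnegative otherwise. Consequently,
$$\int_Lg(y)\,dy\ge\int_{\|y\|<\sigma\rho}g(y)\,dy=\rho^d\,|L|\,(m-b(\sigma)).$$
For each $y\ne0$, the uniformity of $\Theta$ gives $\mathbb Eg(y)=\gamma(y)-b(\sigma)$. Taking expectations, we conclude that
$$\frac1{|L|}\int_L\gamma(y)\,dy\ge b(\sigma)-(b(\sigma)-m)\,\mathbb E\rho^d\ge m.\qquad■$$

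**Lemma 4.** *Let $d\ge3$ and $\eta(t)=t/\sqrt{1+t^2}$. For every $\sigma>0$:*

*(i) $\mathbb E\,b(\sigma\|U\|)\ge\eta(k_d\sigma)$;*

*(ii) $\mathbb E\langle s(e-\sigma U),e\rangle\ge(1+\sigma^2)^{-1/2}$.*

**Proof of Lemma 4.** The density of $\langle\Theta,e\rangle$ is proportional to $(1-\tau^2)^{(d-3)/2}$. By (7), $b'(t)$ is therefore a positive constant times the mean of $x\mapsto\|x-e\|^{-3}$ over the centered sphere of radius $t$ in $\mathbb R^{d+2}$. This function is superharmonic on $\mathbb R^{d+2}$ because $3\le d$, so its spherical means are nonincreasing. Thus $b$ is concave.

Let $G_1,G_2$ be independent standard Gaussian vectors in $\mathbb R^d$. Differentiating the identity $\mathbb E\|tG_1-G_2\|=\sqrt{1+t^2}\;\mathbb E\|G_1\|$ gives
$$\eta(t)=\mathbb E\left[\frac{\|G_1\|}{\mathbb E\|G_1\|}\;b\Big(t\frac{\|G_1\|}{\|G_2\|}\Big)\right].$$
We have $\mathbb E\|G_1\|^2=d$ and $\mathbb E\|G_1\|=(d-1)\mathbb E\|G_2\|^{-1}$. Jensen's inequality then yields $\eta(t)\le b(td/(d-1))$. Equivalently, $b(t)\ge\eta((1-1/d)t)$. Since $x\mapsto(1+x)^{-1/2}$ is convex and $\mathbb E\|U\|^{-2}=d/(d-2)$,
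$$\mathbb E\,b(\sigma\|U\|)\ge\mathbb E\Big(1+\frac{\|U\|^{-2}}{(1-1/d)^2\sigma^2}\Big)^{-1/2}\ge\Big(1+\frac1{k_d^2\sigma^2}\Big)^{-1/2}=\eta(k_d\sigma).$$
This proves (i).

For (ii), condition on the last $d-1$ coordinates of $U$. The first coordinate $U_1$ is then uniform on an interval $[-h,h]$, whose endpoints correspond to points of $S^{d-1}$. Furthermore, $\langle s(e-\sigma U),e\rangle$ is the derivative of $-\|e-\sigma U\|/\sigma$ with respect to $U_1$. With $\ell_\pm=(1+\sigma^2\pm2\sigma h)^{1/2}$, the conditional expectation equals
$$\frac{\ell_+-\ell_-}{2\sigma h}=\frac2{\ell_++\ell_-}\ge\frac1{\sqrt{1+\sigma^2}}.\qquad■$$

**Proof of Theorem 3.** Take $r$, $\varepsilon$ and $N$ as in Lemma 2, and set $r_\varepsilon=(r^d+\varepsilon)^{1/d}$. After translating $f$, we may assume that $o=0$. The vector
$$Y=\frac{F(N)}{(\mathbb E\|F(N)\|^2)^{1/2}}$$
satisfies $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1$. With $\psi(y)=\mathbb E\langle s(N-y),Y\rangle$, Fubini's theorem gives
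$$\alpha\le\mathbb E\langle F(N),Y\rangle=\int f(y)\psi(y)\,dy=\int_0^\infty\!\!\int_{L_t}\psi(y)\,dy\,dt. \tag{8}$$
Because $Y$ is centered, $s(N-y)$ may be replaced by $s(N-y)-\mathbb E\,s(N-y)$ in the definition of $\psi$. By the Cauchy–Schwarz inequality,
$$\psi(y)\le\big(1-\|\mathbb E\,s(y-N)\|^2\big)^{1/2}\le\big(1-\gamma(y)^2\big)^{1/2},$$
where $\gamma(y)=\mathbb E\langle s(y-N),s(y)\rangle$.

Fix $t>0$ with $|L_t|>0$, and write the radius of $L_t^*$ as $\sigma r_\varepsilon$. Apply Lemma 3 to $N/r_\varepsilon$ and $L_t/r_\varepsilon$. Together with Lemma 4(i), it shows that the mean of $\gamma$ over $L_t$ is at least $\eta(k_d\sigma)$. Using the concavity of $x\mapsto\sqrt{1-x^2}$ and then Lemma 4(ii), we get
$$\frac1{|L_t|}\int_{L_t}\psi(y)\,dy\le\frac1{\sqrt{1+k_d^2\sigma^2}}\le\mathbb E\langle s(e-k_d\sigma U),e\rangle=\frac1{|L_t|}\int_{L_t^*}\Big\langle s\Big(\frac{r_\varepsilon}{k_d}e-y\Big),e\Big\rangle dy.$$
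Inserting this bound in (8) gives
$$\alpha\le\int f^*(y)\Big\langle s\Big(\frac{r_\varepsilon}{k_d}e-y\Big),e\Big\rangle dy=\varphi(r_\varepsilon/k_d).$$
Letting $\varepsilon\to0$ shows that $r\ge k_d\,\varphi^{-1}(\alpha)$. In view of (1), this is the desired inequality. ■

**Proof of Corollary 1.** Let $\omega_d\sigma^d=1/M$. Since $f^*\le M$, the variable $\|X^*\|$ is stochastically larger than $\sigma\|U\|$. As $b$ is increasing,
$$\varphi(r)=\mathbb E\,b\Big(\frac r{\|X^*\|}\Big)\le\mathbb E\,b\Big(\frac r{\sigma\|U\|}\Big)=:\varphi_M(r).$$
By (1), $V_{f^*}\ge V_{f_M}$. The first assertion then follows from Theorems 2 and 3.

Now let $d=2$ and $t>1$. Parseval's identity for $(1-z)^{1/2}$ on the circle $|z|=1/t$ gives $\mathbb E\|te-\Theta\|=\sum_{j\ge0}\binom{1/2}j^2t^{1-2j}$. Differentiating, we obtain
$$b(t)=1-\frac1{4t^2}-\sum_{j\ge2}(2j-1)\binom{1/2}j^2t^{-2j}.$$
Since $\mathbb E\|U\|^2=1/2$, it follows that $1-\varphi_M(r)\ge\sigma^2/(8r^2)$ for $r\ge\sigma$, and that the two sides are equivalent as $r\to\infty$. In particular, $\varphi_M(\sigma)\le7/8$. If $\alpha\ge7/8$, then $r=\varphi_M^{-1}(\alpha)\ge\sigma$, and
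$$V_f(\alpha)\ge\pi r^2\ge\frac{\pi\sigma^2}{8(1-\alpha)}=\frac1{8M(1-\alpha)}.$$
For $f=f_M$, the ratio of the two extreme terms tends to 1 as $\alpha\uparrow1$, so the constant is optimal. ■
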